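# INCONSISTENCY OF KRIGING WHEN A PRODUCT COVARIANCE IS FITTED BY MAXIMUM LIKELIHOOD ON A LATTICE

Claude

*Autonomous unpublished manuscript*

A response on $[0,1]^d$, $d\ge2$, is observed without error on an equally spaced lattice. A zero-mean Gaussian model with a product Matérn covariance of fixed smoothness $\nu$ is fitted by maximum likelihood, with one unrestricted range for each input. The response need not follow the model. We assume that it has exact mean square smoothness $H$, visible in its mixed differences and not concentrated on the boundary. The results apply to piecewise smooth functions with an oblique kink and, in probability, to isotropic Matérn fields. We show that exactly $\min\{d,\lfloor H/(\nu+1/2)\rfloor+1\}$ fitted ranges are long compared with the mesh, while the others shrink at least as fast as the mesh. Consequently the fitted predictor is consistent in $L^2$ if and only if $H\ge(d-1)(\nu+1/2)$, although every fixed choice of ranges is consistent. For $\nu=3/2$ or $5/2$, the fitted predictor of $\max(t_1,t_2)$ converges to zero.

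*Key words and phrases.* Computer experiments, product covariance, lattice sampling, maximum likelihood, misspecification, kriging, fixed-domain asymptotics.

## 1. Introduction

The method of Sacks, Welch, Mitchell and Wynn (1989) for emulating a deterministic computer code has two steps. The response $X$ is treated as a Gaussian field with covariance

$$\sigma^2\prod_{i=1}^dK\big(\theta_i(t_i-s_i)\big),\qquad t,s\in[0,1]^d,\tag{1.1}$$

and the parameters are estimated by maximum likelihood. The estimates are then substituted into the kriging predictor. We take $K$ to be the Matérn correlation of smoothness $\nu>0$,

$$K(t)=c_m\int e^{\mathrm i\omega t}(1+\omega^2)^{-m}\,d\omega,\qquad m=\nu+\tfrac12,\qquad K(0)=1.\tag{1.2}$$

The case $\nu=1/2$ is $K(t)=e^{-|t|}$, and $\nu=5/2$ is a common software default [Roustant, Ginsbourger and Deville (2012)]. The product form is especially attractive on a lattice, where the covariance matrix is a Kronecker product.

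Ying (1993) justified the first step for $\nu=1/2$. If the model is correct, $d\ge2$ and $\theta$ is confined to a compact set, lattice data yield consistent and asymptotically normal estimators of all the parameters. Van der Vaart (1996) proved efficiency, and Loh (2005) obtained consistency results for $\nu=3/2$. For recent fixed-domain likelihood theory in other models, see Castruccio (2026) and Qaqish, Banerjee and Li (2026). In his Remark 2, Ying showed that the product form matters for identifiability by comparing it with the isotropic exponential covariance. Stein (1999, Section 2.11) warned that it ties predictions to the choice of axes.

A real response has no reason to possess the product form, and the purpose of the fit is prediction. The basic question is therefore whether the two steps together recover a response that does not follow the model. Teckentrup (2020) and Wynne, Briol and Girolami (2021) proved convergence when the estimated parameters are kept in compact sets or obey similar uniform bounds. Less is known about where unrestricted estimates go. Karvonen and Oates (2023) showed that the estimated range is infinite in a coordinate along which lattice data are constant. Pramanick and Karvonen (2026) studied deterministic responses for the Gaussian kernel in one dimension. Bachoc (2018) treated misspecified likelihoods on increasing domains. We know of no earlier result that decides the question for (1.1).

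We answer it for equally spaced lattices, and the answer is often negative. For a response of exact smoothness $H$, in the sense of Section 2, the fitted predictor is consistent if and only if

$$H\ge(d-1)(\nu+\tfrac12).\tag{1.3}$$

Thus the method fails, for every $\nu$ and every $d\ge2$, on the isotropic Matérn field with the same smoothness $\nu$. It also fails on a field drawn from (1.1) itself after an arbitrarily small generic rotation of the axes.

The reason is that a long range in one coordinate acts on lattice data like a difference of order $m$. Once $k$ coordinates with $km>H$ have been differenced, further differencing increases the residuals, so the likelihood gives the other coordinates short ranges. Between the lattice planes, a short range pulls the predictor toward the mean.

Section 2 sets out the notation and the conditions on the response. The two main theorems are stated in Section 3 and proved in Section 4. Section 5 applies them to Gaussian fields and to functions with a kink. Section 6 shows that for $\nu=1/2$ the prediction intervals can shrink around the wrong values.

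## 2. Notation and assumptions

Let $d\ge2$, $h=1/n$, $J=\{1,\dots,n\}^d$ and $N=n^d$. Limits are taken as $n\to\infty$, possibly along a subsequence. The response $X$ is a continuous function with compact support in $R^d$. A function given only near the unit cube is first multiplied by a smooth cutoff that equals one near the cube. Put $x_j=X(hj)$ for $j\in Z^d$. The data are $x_J=(x_j)_{j\in J}$. The norm of $L^2([0,1]^d)$ is $\|\cdot\|$, and $c,C$ are positive constants that do not depend on $n$.

We allow $\theta\in(0,\infty]^d$, where $\theta_i=\infty$ makes the $i$th factor in (1.1) the indicator of $t_i=s_i$. The kriging predictor $\hat X_\theta$ is the linear combination of the functions $\prod_iK(\theta_i(t_i-hj_i))$, $j\in J$, that interpolates the data. It is convenient to use $\varepsilon=h\theta$, regarded as a point of the compact space $[0,\infty]^d$.

Write $\langle f\rangle$ for the average of $f$ over the circle $[-\pi,\pi]$ or the torus $\mathbb T=[-\pi,\pi]^d$, and $|u|$ for the distance to the origin there. For a scalar $0\le\varepsilon<\infty$ define

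$$f_\varepsilon(u)=\sum_{l\in Z}\{\varepsilon^2+(u+2\pi l)^2\}^{-m},\qquad g_\varepsilon=\exp\langle\log f_\varepsilon\rangle,\qquad w_\varepsilon=g_\varepsilon/f_\varepsilon,\tag{2.1}$$

with $w_0(0)=0$ and $w_\infty=1$. For a vector $\varepsilon$, put $W_\varepsilon(u)=\prod_iw_{\varepsilon_i}(u_i)$.

For a scalar $\varepsilon>0$, let $T(\varepsilon)$ be the $n\times n$ matrix with entries $\langle e^{\mathrm i(j-l)u}/w_\varepsilon(u)\rangle$. It is a positive multiple of $(K(\varepsilon(j-l)))_{j,l}$. After maximization over $\sigma^2$, the loglikelihood is therefore a constant minus $(N/2)\log\Phi_n(\varepsilon)$, where

$$\Phi_n(\varepsilon)=Q_n(\varepsilon)\prod_{i=1}^d\{\det T(\varepsilon_i)\}^{1/n},\qquad Q_n(\varepsilon)=\frac1N\,x_J^T\Big\{\bigotimes_{i=1}^dT(\varepsilon_i)\Big\}^{-1}x_J.\tag{2.2}$$

By a maximum likelihood estimator we mean any $\hat\theta=n\hat\varepsilon$ with

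$$\Phi_n(\hat\varepsilon)\le(1+o(1))\inf_\varepsilon\Phi_n(\varepsilon).\tag{2.3}$$

The loglikelihood thus need only come within $o(N)$ of its supremum. Under our assumptions the infimum is positive for large $n$, by Lemma 2 below, so such estimators exist. We write $\hat X=\hat X_{\hat\theta}$.

A *filter* is a finitely supported real array $D=(D_l)_{l\in Z^d}$. It acts by $(Dx)_j=\sum_lD_lx_{j+l}$ and has symbol $\hat D(u)=\sum_lD_le^{\mathrm il\cdot u}$. For a data array $z$ let $\hat z(u)=\sum_jz_je^{-\mathrm ij\cdot u}$. Define

$$E_n(D)=\frac1N\sum_{j:\ j+\operatorname{supp}D\subset J}(Dx)_j^2,\qquad \mu_n(du)=\frac{|\hat x(u)|^2\,du}{N(2\pi)^d}.$$

By Parseval's identity, $E_n(D)\le\int|\hat D|^2d\mu_n$.

Given an integer $r>m$, let $\mathcal D$ be the set of filters with $|\hat D(u)|=O(|u|^r)$. Let $\Delta_L\in\mathcal D$ be the mixed difference with lag $L$, whose symbol is $\prod_i(e^{\mathrm iLu_i}-1)^r$. We say that $X$ *has order* $H>0$ if the following hold for some integer $r>\max(m,H)$.

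(2.4) For every $\gamma>H$, $\int(h+|u|)^{2\gamma}d\mu_n=O(h^{2H})$.

(2.5) For every $D\in\mathcal D$ and $b>0$, the sum of $(Dx)_j^2$ over the points $j$ within distance $b$ of the boundary of $[0,n]^d$ is $o(Nh^{2H})$.

(2.6) There is a $c>0$ such that $\liminf_n h^{-2H}E_n(\Delta_L)\ge cL^{2H}$ for every integer $L\ge1$.

Condition (2.4) says that $X$ has mean square smoothness at least $H$. Condition (2.6) says that the smoothness is no greater and that the roughness involves all the inputs. Condition (2.5) prevents the roughness from concentrating on the boundary. No probability model is assumed.

## 3. Collapse of the ranges and failure of prediction

The first theorem counts the fitted ranges $1/\hat\theta_i$ that remain long compared with the mesh. Let $\hat\theta_{(1)}\le\dots\le\hat\theta_{(d)}$ be the ordered estimates.

**THEOREM 1.** *Let $X$ have order $H$, and put $k=\min\{d,\lfloor H/m\rfloor+1\}$. Then*

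$$\hat\theta_{(k)}/n\to0,\qquad\text{and, if }k<d,\qquad\liminf_n\hat\theta_{(k+1)}/n>0.\tag{3.1}$$

To describe the effect on prediction, let $\Lambda_0=1$, $\Lambda_\infty=0$ and, for $0<\varepsilon<\infty$,

$$\Lambda_\varepsilon(s)=\frac{\sum_{j\in Z}K(\varepsilon(s-j))}{\sum_{j\in Z}K(\varepsilon j)}=\frac1{f_\varepsilon(0)}\sum_{l\in Z}\frac{\cos2\pi ls}{(\varepsilon^2+4\pi^2l^2)^m}.\tag{3.2}$$

The second equality is Poisson summation. Recall that $K$ is positive and decays exponentially. Hence, for noninteger $s$, $\Lambda_\varepsilon(s)$ is continuous in $\varepsilon\in[0,\infty]$ and lies in $[0,1)$ when $\varepsilon>0$. It follows that

$$\beta(\varepsilon)=\int_{[0,1]^d}\Big\{1-\prod_i\Lambda_{\varepsilon_i}(s_i)\Big\}^2ds$$

is continuous on $[0,\infty]^d$ and vanishes only at the origin.

**THEOREM 2.** (i) *For every continuous $X$, uniformly in $\theta\in(0,\infty]^d$,*

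$$\Big\|\hat X_\theta(t)-X(t)\prod_i\Lambda_{h\theta_i}(nt_i)\Big\|\to0,\qquad\|\hat X_\theta-X\|^2=\beta(h\theta)\|X\|^2+o(1).\tag{3.3}$$

(ii) *Let $X$ have order $H$. If $H\ge(d-1)m$, then $\|\hat X-X\|\to0$. If $H<(d-1)m$, then $\liminf_n\|\hat X-X\|>0$.*

(iii) *Let $X$ belong to the Hölder class $C^s(R^d)$ with $s>(d-1)m$. Suppose that, for some integer $r>m$, the distribution $\partial_1^r\cdots\partial_d^rX$ is not zero on $(0,1)^d$. Then $\|\hat X-X\|\to0$.*

REMARK 1. By (3.3), every choice with $\max_i\theta_i=o(n)$ is consistent for every continuous response. The failure in (ii) is thus caused by estimating the ranges. It is classical that interpolation with an integrable kernel whose width is tied to the mesh need not converge [see Buhmann (2003, Chapter 4)]. The new point is that the likelihood selects this regime. The restrictions on estimated parameters in the convergence results cited in Section 1 therefore cannot simply be removed.

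REMARK 2. The exponent in (iii) is sharp. If $s<H<(d-1)m$, the paths of an isotropic Matérn field of smoothness $H$ lie in $C^s$. By Theorem 3 below, $\hat X$ fails to converge to $X$ for almost every such path.

REMARK 3. The $\hat\theta_i$ are often used to screen inputs [Welch et al. (1992)]. When $k<d$, Theorem 1 splits the inputs into two groups whose estimates differ by an unbounded factor. This happens even if $X$ is a symmetric function of its arguments.

REMARK 4. Estimating a constant mean $b$ does not help. The filters in our lower bounds annihilate constants, and the upper bounds may use $b=0$, so Theorem 1 is unchanged. Applying (3.3) to $X$ and to the constant function shows that the prediction error has norm $\beta(\hat\varepsilon)^{1/2}\|X-\hat b\|+o(1+|\hat b|)$. This stays away from zero when $k<d$.

REMARK 5. There is no conflict with Ying (1993). His Ornstein–Uhlenbeck sheet has smoothness $1/2$, but its mixed differences have size $h^{d/2}$, so (2.6) fails. Our proofs use the complete lattice, and we make no claim about scattered designs. Nor do we treat a nugget or an estimated $\nu$.

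## 4. Proofs of Theorems 1 and 2

We show that, along subsequences, $h^{-2H}\Phi_n$ converges to a criterion of the type introduced by Whittle (1954), and then examine its minimizers. The mode of convergence is $\Gamma$-convergence [Dal Maso (1993)], and the limit measure in Lemma 3 is a simple relative of the defect measures of Gérard (1991). No results from those theories are needed.

**LEMMA 1.** (i) *The function $w_\varepsilon(u)$ is continuous on $[0,\infty]\times[-\pi,\pi]$ and lies between two positive multiples of $\min(1,\varepsilon+|u|)^{2m}$.*

(ii) *Let $\kappa=\min(2,2m)$, so that $\kappa>1$. For all $u$ and all sufficiently small $\varepsilon$,*

$$w_\varepsilon(u)\le(1-c\varepsilon)w_0(u)+C\varepsilon^\kappa.\tag{4.1}$$

PROOF. Let $y=(\varepsilon^2+u^2)^m$, and let $R$ be the sum of the terms with $l\ne0$ in (2.1). Then $1/f_\varepsilon=y/(1+yR)$, and $R$ is bounded, continuous and Lipschitz in $\varepsilon^2$. By dominated convergence, $g_\varepsilon$ is positive and continuous on $[0,\infty)$. This proves (i) for bounded $\varepsilon$. The logarithmic derivative of $(\varepsilon^2+\omega^2)^{-m}$ in $\omega$ is at most $m/\varepsilon$ in modulus. Hence $|\log w_\varepsilon|\le2\pi m/\varepsilon$, which completes (i).

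The same representation gives $1/f_\varepsilon\le1/f_0+C\varepsilon^\kappa$ for $\varepsilon\le1$. Also $f_\varepsilon\le f_0$ everywhere. For $|u|\le\varepsilon$ and $\varepsilon$ small,

$$f_\varepsilon(u)/f_0(u)\le|u|^{2m}\{(2u^2)^{-m}+C\}\le3/4.$$

Thus $g_\varepsilon\le g_0(3/4)^{\varepsilon/\pi}\le g_0(1-c\varepsilon)$. Multiplying the two bounds gives (4.1). □

**LEMMA 2.** *Let $\varepsilon\in(0,\infty]^d$.*

(i) *If a finitely supported array $z$ agrees with $x$ on $J$, then $Q_n(\varepsilon)\le N^{-1}\langle W_\varepsilon|\hat z|^2\rangle$.*

(ii) *If finitely many filters satisfy $\sum_p|\hat D_p|^2\le W_\varepsilon$, then $Q_n(\varepsilon)\ge\sum_pE_n(D_p)$.*

(iii) *We have $\det T(\varepsilon_i)\ge1$. Moreover, $\{\det T(\varepsilon_i)\}^{1/n}\to1$ if $\varepsilon_i$ is fixed or if $\varepsilon_i=h$.*

PROOF. Put $\Sigma=\bigotimes_iT(\varepsilon_i)$. For $a$ supported on $J$, $a^T\Sigma a=\langle|\hat a|^2/W_\varepsilon\rangle$. Hence

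$$NQ_n=\sup_a\{2a\cdot z-a^T\Sigma a\}\le\langle W_\varepsilon|\hat z|^2\rangle,$$

which is (i).

For (ii), let $\mathbf D$ be the matrix that maps $x_J$ to all the values $(D_px)_j$ entering the sums $E_n(D_p)$. For a vector $b=(b_p)$ indexed in the same way, the Cauchy–Schwarz inequality gives

$$b^T\mathbf D\Sigma\mathbf D^Tb\le\Big\langle W_\varepsilon^{-1}\sum_p|\hat D_p|^2\sum_p|\hat b_p|^2\Big\rangle\le|b|^2.$$

So $\mathbf D\Sigma^{1/2}$ is a contraction, and $|\mathbf Dx_J|^2\le x_J^T\Sigma^{-1}x_J$.

For (iii) we use Szegő's theorem [Grenander and Szegő (1958)]: for integrable $f\ge0$, the infimum of $\langle|p(e^{\mathrm iu})|^2f\rangle$ over polynomials with $p(0)=1$ is $\exp\langle\log f\rangle$. The determinant is the product $v_0\cdots v_{n-1}$ of the one-step prediction variances. Here $v_j$ is that infimum for $f=1/w_{\varepsilon_i}$, restricted to degree at most $j$. Thus $v_j\downarrow1$, which settles everything except the case $\varepsilon_i=h$.

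Given $\eta>0$, apply Szegő's theorem to the bounded function $|1-e^{\mathrm iu}|^{2r}f_0$. This yields a polynomial $p$, divisible by $(1-z)^r$, with $p(0)=1$ and $\langle|p|^2f_0\rangle\le(1+\eta)g_0$. Now $f_h\le f_0$ and $g_h\to g_0$. For large $n$, all but a fixed number of the $v_j$ are therefore at most $1+2\eta$. The others are at most $v_0\le Cn^{2m}$. □

We shall use the filter $B\in\mathcal D$ with symbol

$$\hat B(u)=\Big\{d^{-1}\sum_i\sin^2(u_i/2)\Big\}^r.$$

This symbol takes values in $[0,1]$ and vanishes only at the origin. Hence, for every $\delta>0$,

$$\sup_u|u|^\delta\{1-\hat B(u)\}^{2q}\to0\qquad\text{as }q\to\infty.\tag{4.2}$$

We also need an approximation from below. Let $V\ge0$ be continuous and even on $\mathbb T$, and let $A\in\mathcal D$ satisfy $|\hat A|^2\le CV$. Then there are filters $D_q=P_qA\in\mathcal D$ such that

$$|\hat D_q|^2\le V,\qquad|\hat D_q|^2\to V\ \text{ pointwise on }\{\hat A\ne0\}.\tag{4.3}$$

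To obtain $\hat P_q$, take a cosine polynomial within $1/q$ of $V^{1/2}/(|\hat A|+1/q)$ and divide it by $1+C^{1/2}/q$.

For $D\in\mathcal D$, let $\pi_n^D$ be the measure on $\mathbb T$ with density $h^{-2H}|\hat z|^2/\{N(2\pi)^d\}$, where $z=1_JDx$.

**LEMMA 3.** *Assume* (2.4) *and* (2.5). *Every subsequence has a further subsequence, and an even measure $M$ on $\mathbb T\setminus\{0\}$, such that for all $D\in\mathcal D$,*

$$\pi_n^D\to|\hat D|^2M\ \text{ weakly on }\mathbb T,\qquad h^{-2H}E_n(D)\to\int|\hat D|^2dM.\tag{4.4}$$

*The limits on the right determine $M$, and $\int|u|^{2\gamma}dM<\infty$ for every $\gamma>H$.*

PROOF. The measures $\pi_n^D$ are even, and they have bounded mass by (2.4). Let $P$ be any filter. The arrays $P(1_JDx)$ and $1_JPDx$ differ only in a boundary layer of fixed width. Applying (2.5) to $D$ and to $PD$ gives

$$\int|\hat P|^2d\pi_n^D-h^{-2H}E_n(PD)\to0.\tag{4.5}$$

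Choose a subsequence along which $\pi_n^B$ has a weak limit $\pi$, and put $M=\hat B^{-2}\pi$ off the origin. Let $\pi'$ be any limit point of $\pi_n^D$ along this subsequence. Computing the limit of $h^{-2H}E_n(PBD)$ from (4.5) in two ways, we get

$$\int|\hat P|^2\hat B^2d\pi'=\int|\hat P|^2|\hat D|^2d\pi.$$

The functions $|\hat P|^2$ span the cosine polynomials, so they determine finite even measures. Thus $\pi'=|\hat D|^2M$ off the origin.

Fix $\gamma\in(H,r)$. By (4.5) with $P=(I-B)^q$ and by (2.4),

$$\pi'\{0\}\le\limsup_nh^{-2H}\int(1-\hat B)^{2q}|\hat D|^2d\mu_n\le C\sup_u|u|^{2r-2\gamma}(1-\hat B)^{2q}.$$

So $\pi'\{0\}=0$ by (4.2), and (4.4) follows. The filters $D=PB$ already determine $M$.

Finally, use (4.3) with $V=|u|^{2\gamma}$ and $A=B$. By (4.4) and (2.4), the integrals $\int|\hat D_q|^2dM$ are bounded in $q$. Fatou's lemma gives the moment bound for $\gamma<r$, and hence for all $\gamma>H$. □

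For $\varepsilon\in[0,\infty]^d$ define

$$G(\varepsilon)=\int W_\varepsilon\,dM,\qquad S(\varepsilon)=\{i:\varepsilon_i=0\}.\tag{4.6}$$

**LEMMA 4.** *The following hold along the subsequence of Lemma* 3.

(i) *If $\varepsilon^{(n)}\in(0,\infty]^d$ tends to $\varepsilon$, then $\liminf_nh^{-2H}Q_n(\varepsilon^{(n)})\ge G(\varepsilon)$.*

(ii) *Suppose that $m|S(\varepsilon)|>H$, and obtain $\varepsilon^{(n)}$ from $\varepsilon$ by replacing its zeros by $h$. Then $\limsup_nh^{-2H}\Phi_n(\varepsilon^{(n)})\le G(\varepsilon)$.*

PROOF. Write $S=S(\varepsilon)$.

(i) Apply (4.3) with

$$V=W_\varepsilon,\qquad\hat A=\hat B\prod_{i\in S}(e^{\mathrm iu_i}-1)^r.\tag{4.7}$$

Since $r>m$, Lemma 1(i) shows that $|e^{\mathrm iu}-1|^{2r}/w_a(u)$ is at most $C|u|^{2r-2m}$ and extends continuously to $(a,u)\in[0,\infty]\times[-\pi,\pi]$. For $i\notin S$, $1/w_a(u)$ is continuous for $a$ near $\varepsilon_i$. Consequently, for fixed $q$, the ratio $|\hat D_q|^2/W_{\varepsilon^{(n)}}$ converges uniformly, and

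$$|\hat D_q|^2/W_{\varepsilon^{(n)}}\le\min\Big\{1+o(1),\ C_q\prod_{i\in S}|u_i|^{2r-2m}\Big\}.\tag{4.8}$$

By Lemma 2(ii) and (4.4), the lower limit in (i) is at least $\int|\hat D_q|^2dM$. Apart from the origin, $\hat A$ vanishes only where $W_\varepsilon$ does. Let $q\to\infty$ and use Fatou's lemma.

(ii) Let $B_q=I-(I-B)^q$. Then $B_q\in\mathcal D$ and $0\le\hat B_q\le1$. The array $z=1_JB_qx+(I-B)^qx$ agrees with $x$ on $J$. By Lemma 2(i) and the triangle inequality,

$$\{h^{-2H}Q_n(\varepsilon^{(n)})\}^{1/2}\le\Big\{\int W_{\varepsilon^{(n)}}d\pi_n^{B_q}\Big\}^{1/2}+\Big\{h^{-2H}\int W_{\varepsilon^{(n)}}(1-\hat B)^{2q}d\mu_n\Big\}^{1/2}.$$

The first integral tends to $\int W_\varepsilon\hat B_q^2dM\le G(\varepsilon)$.

For the second, note that $W_{\varepsilon^{(n)}}\le C(h+|u|)^{2m|S|}$, and choose $\gamma\in(H,m|S|)$. By (2.4), the upper limit of the second expression in braces is at most

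$$C\sup_u|u|^{2m|S|-2\gamma}(1-\hat B)^{2q}.$$

This tends to zero as $q\to\infty$. The determinant factors tend to one by Lemma 2(iii). □

**LEMMA 5.** *Let $0<H<dm$. Suppose that $\int|u|^{2\gamma}dM<\infty$ for all $\gamma>H$ and that $\int|\hat\Delta_L|^2dM\ge cL^{2H}$ for all $L$. Then $G(\varepsilon)<\infty$ if and only if $m|S(\varepsilon)|>H$. The minimizers of $G$ form a nonempty compact set, and each has exactly $k=\lfloor H/m\rfloor+1$ zero coordinates.*

PROOF. Fix $\varepsilon$ and write $S=S(\varepsilon)$. The function $W_\varepsilon$ lies between two positive multiples of $\prod_{i\in S}|u_i|^{2m}$. Hence $G(\varepsilon)<\infty$ if $m|S|>H$. Also $G(\varepsilon)\ge c\int|\hat\Delta_1|^2dM>0$.

Let $\zeta(y)=\min(1,y)^{2r}y^{-2m}$, with $\zeta(0)=0$. Then

$$L^{-2m|S|}|\hat\Delta_L(u)|^2\le CW_\varepsilon(u)\prod_{i\in S}\zeta(L|u_i|).$$

If $S$ is empty, this gives $G(\varepsilon)\ge cL^{2H}$ for every $L$. Otherwise we sum over $L=2^l$, using $\zeta\le1$ and $\sup_y\sum_l\zeta(2^ly)<\infty$, to get

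$$G(\varepsilon)\ge c\sum_{l\ge0}2^{2l(H-m|S|)}.$$

In both cases $G(\varepsilon)=\infty$ if $m|S|\le H$.

By Fatou's lemma $G$ is lower semicontinuous, and $G(0)<\infty$. So the minimizers form a nonempty compact set, and each has $|S|\ge k$.

Suppose that a minimizer $\varepsilon$ has $|S|>k$. Choose $i\in S$, and let $\varepsilon'$ be $\varepsilon$ with its $i$th coordinate replaced by a small $a>0$. By (4.1),

$$G(\varepsilon')\le(1-ca)G(\varepsilon)+Ca^\kappa\int\prod_{l\ne i}w_{\varepsilon_l}(u_l)\,dM.$$

The last integral is finite because $m(|S|-1)>H$. Since $\kappa>1$ and $0<G(\varepsilon)<\infty$, we get $G(\varepsilon')<G(\varepsilon)$ for small $a$, a contradiction. □

**LEMMA 6.** (i) *Suppose that, for some integer $p\ge1$,*

$$\int|e^{\mathrm iLu_i}-1|^{2p}d\mu_n\le C(Lh)^{2H},\qquad1\le i\le d,\quad1\le L\le n.$$

*Then* (2.4) *holds.*

(ii) *Suppose that* (2.4) *holds with $H>(d-1)m$, and that $\partial_1^r\cdots\partial_d^rX$ is not zero on $(0,1)^d$ for some integer $r>m$. Then $\hat\varepsilon\to0$.*

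PROOF. (i) The average of $|e^{\mathrm iLu}-1|^{2p}$ over $1\le L\le L_0$ is at least $c$ when $1/L_0\le|u|\le\pi$. The total mass of $\mu_n$ is bounded. Hence $\mu_n\{|u|>t\}\le C(h/t)^{2H}$ for all $t>0$. Integrating against $t^{2\gamma-1}dt$ over $(0,\pi\sqrt d)$ gives (2.4).

(ii) Since $h+|u|\ge h$, condition (2.4) remains true when $H$ is decreased. We may therefore assume $(d-1)m<H<dm$. Lemma 2(i) with $z=x$ and Lemma 2(iii) give

$$\Phi_n(h,\dots,h)\le C\int(h+|u|)^{2dm}d\mu_n=O(h^{2H}).$$

Difference quotients converge to distributional derivatives. So for some step $\ell\in(0,1/r)$, the mixed difference of $X$ of order $r$ in each variable does not vanish identically in the cube. By convergence of Riemann sums,

$$\lim_nE_n(\Delta_L)>0,\qquad L=\lfloor\ell n\rfloor.\tag{4.9}$$

If some $\varepsilon_i\ge\delta$, then

$$W_\varepsilon\ge c_\delta\prod_{l\ne i}|u_l|^{2m}\ge c'_\delta\,h^{2(d-1)m}|\hat\Delta_L|^2.$$

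By Lemma 2, $\Phi_n(\varepsilon)\ge c''_\delta h^{2(d-1)m}$ for all such $\varepsilon$. This is of larger order than $h^{2H}$, so these $\varepsilon$ violate (2.3) for large $n$. □

PROOF OF THEOREM 1. Condition (2.6) implies that $\partial_1^r\cdots\partial_d^rX$ is not zero, since otherwise $E_n(\Delta_1)=0$ for large $n$. If $H\ge dm$, the theorem therefore follows from Lemma 6(ii).

Let $H<dm$, and let $\varepsilon^*$ be any limit point of $\hat\varepsilon$. Pass to a subsequence along which $\hat\varepsilon\to\varepsilon^*$ and Lemma 3 applies. By (2.6) and (4.4), $M$ satisfies the hypotheses of Lemma 5. Since $Q_n\le\Phi_n$, Lemma 4 and (2.3) give

$$G(\varepsilon^*)\le\liminf_nh^{-2H}Q_n(\hat\varepsilon)\le\limsup_nh^{-2H}\Phi_n(\hat\varepsilon)\le\min G.\tag{4.10}$$

Thus $\varepsilon^*$ minimizes $G$ and has exactly $k$ zero coordinates. This holds for every limit point, which proves (3.1). □

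PROOF OF THEOREM 2. We begin with (i) in one dimension and in lattice units. Fix an integer $r>m$. For $f$ in the Sobolev space $H^m(R)$ and $n\ge r$, we have the sampling inequality

$$\int_0^nf^2\le C\Big\{\sum_{j=1}^nf(j)^2+\int|\omega|^{2m}|\hat f(\omega)|^2d\omega\Big\};\tag{4.11}$$

compare Narcowich, Ward and Wendland (2005). To verify it, write $f=f_1+f_2$ with $\hat f_1=\hat f1_{\{|\omega|\le1\}}$. Up to constants, the last integral in (4.11) bounds $\int(f_1^{(r)})^2$ and $\|f_2\|_{H^m}^2$. Since $m>1/2$, it also bounds $\sum_jf_2(j)^2$. On an interval $[a,a+r]$, Taylor's formula and Lagrange interpolation give

$$\int_a^{a+r}f_1^2\le C\Big\{\sum_{j=a+1}^{a+r}f_1(j)^2+\int_a^{a+r}(f_1^{(r)})^2\Big\}.$$

Summing over $a=0,\dots,n-r$ proves (4.11).

For $y\in R^n$ and $0<\varepsilon<\infty$, let $I_\varepsilon y$ be the interpolant of $y$ in the span of the functions $K(\varepsilon(\cdot-j))$, $1\le j\le n$. By the reproducing property, it has the least norm among all interpolants for

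$$|f|_\varepsilon^2=\int(\varepsilon^2+\omega^2)^m|\hat f(\omega)|^2d\omega.$$

Comparison with a sum of disjointly supported smooth bumps gives $|I_\varepsilon y|_\varepsilon^2\le C(1+\varepsilon)^{2m}|y|^2$. For $\varepsilon\le1$ use (4.11), and for $\varepsilon\ge1$ use $\int f^2\le C\varepsilon^{-2m}|f|_\varepsilon^2$. In both cases

$$\int_0^n(I_\varepsilon y)^2\le C|y|^2,\tag{4.12}$$

with $C$ independent of $\varepsilon$. For $\varepsilon=\infty$ the interpolant vanishes almost everywhere, and the assertions below are trivial.

Now take $y_j=\psi(hj)$ with $\psi\in C_c^\infty(0,1)$. The function $\psi(h\cdot)-I_\varepsilon y$ vanishes at the nodes. Since interpolation is an orthogonal projection, its squared norm is at most $|\psi(h\cdot)|_\varepsilon^2\le Cn(\varepsilon+h)^{2m}$. Also $\sup|1-\Lambda_\varepsilon|\le C\varepsilon^{2m}$ by (3.2). Hence, by (4.11), the quantity

$$e_n(\varepsilon)=h\int_0^n\{I_\varepsilon y(s)-\psi(hs)\Lambda_\varepsilon(s)\}^2ds$$

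is at most $C(\delta+h)^{2m}$ for $\varepsilon\le\delta\le1$.

For $\varepsilon\ge\delta$, consider

$$p(s)=\sum_{j=1}^n\psi(hj)K(\varepsilon(s-j))\Big/\sum_{j\in Z}K(\varepsilon j).$$

The exponential decay of $K$ gives $|p(s)-\psi(hs)\Lambda_\varepsilon(s)|\le C_\delta h$. In particular $|p(j)-y_j|\le C_\delta h$. Since $p$ is its own interpolant, (4.12) yields $e_n(\varepsilon)\le C_\delta h^2$. Therefore $\sup_\varepsilon e_n(\varepsilon)\to0$.

In $d$ dimensions the predictor is the tensor product of the operators $I_{\varepsilon_i}$. So the first assertion of (3.3) holds for finite sums of products of functions in $C_c^\infty(0,1)$. By (4.12),

$$\sup_\theta\|\hat X_\theta\|^2\le CN^{-1}\sum_{j\in J}x_j^2\to C\|X\|^2$$

for every continuous $X$. Linearity and density in $L^2$ now give the first assertion in general. The second follows because the factors $\Lambda_{\varepsilon_i}(nt_i)$ are bounded and have period $h$, while $X$ is uniformly continuous.

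Part (ii) follows from (i) and Theorem 1, since $k=d$ exactly when $H\ge(d-1)m$. For (iii), differences of order $p>s$ and lag $L$ are $O((Lh)^s)$. Lemma 6 with $H=s$ then gives $\hat\varepsilon\to0$, and (i) applies. □

## 5. Gaussian fields and responses with a kink

Let $Y$ be a zero-mean stationary Gaussian field on $R^d$ with spectral measure $F$. We assume that $F$ is regularly varying, in the sense that

$$h^{-2H}\int g(h\omega)\,F(d\omega)\to\int g\,dM_\infty<\infty\qquad\text{as real }h\downarrow0,\tag{5.1}$$

for every bounded continuous $g$ that vanishes near the origin. Here $H>0$ and $M_\infty$ is a measure on $R^d\setminus\{0\}$. We also assume that

$$M_\infty\{\omega:\omega_1\cdots\omega_d\ne0\}>0.\tag{5.2}$$

Condition (5.1) implies $F\{|\omega|>R\}\le CR^{-2H}$, so $Y$ has continuous paths. The response is $X=\chi Y$, with a cutoff $\chi$ as in Section 2.

An isotropic Matérn field of smoothness $H$ satisfies both conditions, with $M_\infty(d\omega)=c|\omega|^{-2H-d}d\omega$. So does $Y(t)=Z(Ot)$, where $Z$ has covariance (1.1) with finite $\theta$, and $O$ is a rotation having a row with no zero entry. In that case $H=\nu$, and $M_\infty$ is carried by the lines spanned by the rows of $O$ and charges each of them.

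**THEOREM 3.** *Assume* (5.1) *and* (5.2)*, and let $k$ be as in Theorem* 1.

(i) *We have $\hat\theta_{(k)}/n\to_P0$. If $H\ge(d-1)m$, then $\|\hat X-X\|\to_P0$. If $H<(d-1)m$, there is a $\delta>0$ such that*

$$P\{\hat\theta_{(k+1)}\ge\delta n,\ \|\hat X-X\|\ge\delta\|X\|\}\to1.$$

(ii) *If $H<dm$, then $\hat\theta/n$ approaches in probability the set of minimizers of $G(\varepsilon)=\int W_\varepsilon\,dM_\infty$, where $W_\varepsilon$ is extended periodically.*

(iii) *Let $d=2$ and $\nu=1/2$, and let $Y$ have the isotropic covariance $\sigma_0^2e^{-\alpha|t-s|}$. Then, whatever $\sigma_0^2$ and $\alpha$ are,*

$$\frac{\hat\theta_{(1)}}n\to_P0,\qquad\frac{\hat\theta_{(2)}}n\to_P\log(1+\sqrt2),\qquad\frac{\|\hat X-X\|^2}{\|X\|^2}\to_P\sqrt2-\frac{3(\sqrt2-1)}{\log(1+\sqrt2)}.$$

Part (iii) concerns Ying's model fitted to the isotropic field of his Remark 2. The limiting relative error $\|\hat X-X\|/\|X\|$ is about $6.6\%$.

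PROOF. By the tail bound on $F$, (5.1) extends to bounded continuous $g$ with $|g(\omega)|\le C|\omega|^{2\gamma}$ for some $\gamma>H$. It also implies that

$$\int g(L\omega)\,dM_\infty=L^{2H}\int g\,dM_\infty\qquad\text{for all real }L>0.\tag{5.3}$$

In particular $M_\infty$ has no atoms, since one atom would generate uncountably many.

Summation by parts shows that the transform of the array $(\chi(hj))$ is at most $C_pN(1+n|u|)^{-p}$ in modulus, for every $p$. The expectation of $|\hat x(u)|^2$ is the integral against $F$ of the squared modulus of this transform at $u-h\omega$. Therefore, for $\gamma>H$,

$$E\int(h+|u|)^{2\gamma}d\mu_n\le C\int\{h+\min(1,h|\omega|)\}^{2\gamma}F(d\omega)=O(h^{2H}).\tag{5.4}$$

For $D\in\mathcal D$ and $j$ in a boundary layer, $E(Dx)_j^2=\int|\hat D(h\omega)|^2F(d\omega)=O(h^{2H})$. The layer has $O(n^{d-1})$ points, so (2.5) holds in probability.

Let $\lambda_n$ be the image of $h^{-2H}|\hat D(h\omega)|^2F(d\omega)$ under the map $\omega\mapsto h\omega$ modulo $2\pi$. These measures converge weakly to the image $\lambda$ of $|\hat D|^2M_\infty$ on $\mathbb T$, which has no atoms. Since $Y$ is Gaussian,

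$$\operatorname{Var}\{h^{-2H}E_n(D)\}=2\iint\Big|\frac1N\sum_je^{\mathrm ij\cdot(u-v)}\Big|^2\lambda_n(du)\lambda_n(dv),$$

where $j$ runs over the box that defines $E_n(D)$. The integrand is at most one and tends to zero uniformly away from the diagonal. The diagonal is null for $\lambda\otimes\lambda$. Thus the variance tends to zero, and

$$h^{-2H}E_n(D)\to_P\int|\hat D|^2dM_\infty.\tag{5.5}$$

By (5.3), the limit for $D=\Delta_L$ is $cL^{2H}$ with $c=\int|\hat\Delta_1|^2dM_\infty$. If $c$ were zero, $\int|\hat\Delta_1(L\omega)|^2dM_\infty$ would vanish for every real $L>0$. Integration over $L$ would then contradict (5.2). So (2.6) holds in probability. For $H<dm$, the image of $M_\infty$ on $\mathbb T$ satisfies the hypotheses of Lemma 5.

Let $U$ be an open neighborhood of the set of minimizers of $G$ if $H<dm$, and of the origin otherwise. Suppose that $P\{\hat\varepsilon\notin U\}\ge2\eta>0$ along a subsequence. By passing to a further subsequence, we may assume that the following hold almost surely:

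- condition (2.5) for a countable spanning subset of $\mathcal D$, and hence for all of $\mathcal D$;
- the convergence (5.5) for every $\Delta_L$, and for every $PB$ with $P$ having rational entries.

By (5.4) and Markov's inequality, there are constants $C_l$ such that the event

$$A_n=\Big\{\int(h+|u|)^{2H+2/l}d\mu_n\le C_lh^{2H}\text{ for all }l\ge1\Big\}$$

has probability at least $1-\eta$. With probability at least $\eta$, the events $A_n\cap\{\hat\varepsilon\notin U\}$ then occur infinitely often. For almost every such path, $X$ has order $H$ along those $n$, and the measure $M$ of Lemma 3 is the image of $M_\infty$. This contradicts (4.10) if $H<dm$, and Theorem 1 otherwise.

Hence $P\{\hat\varepsilon\in U\}\to1$. This proves (ii), and (i) follows from Lemma 5 and Theorem 2(i).

In (iii), $H=1/2$, $m=1$ and $k=1$. With $\rho=e^{-\varepsilon}$ we have $w_\varepsilon(u)=|1-\rho e^{\mathrm iu}|^2$. An increment of length $h$ in the second coordinate has variance asymptotic to $2\alpha\sigma_0^2h$. Two such increments, one step apart in the first coordinate, have covariance $2\sigma_0^2(e^{-\alpha h}-e^{-\sqrt2\alpha h})$. By (5.1),

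$$G(\varepsilon,0)=G(0,\varepsilon)=2\alpha\sigma_0^2\{1+\rho^2-2(\sqrt2-1)\rho\}.$$

The unique minimum is at $\rho=\sqrt2-1$, that is, at $\varepsilon=\log(1+\sqrt2)$.

On $[0,1]$, $\Lambda_\varepsilon(s)=\cosh\{\varepsilon(s-\frac12)\}/\cosh(\varepsilon/2)$. At the minimizing value,

$$\int_0^1\Lambda_\varepsilon=\frac{2(\sqrt2-1)}\varepsilon,\qquad\int_0^1\Lambda_\varepsilon^2=(\sqrt2-1)\Big(1+\frac1\varepsilon\Big).$$

These give the stated value of $\beta(\varepsilon,0)$. □

We turn to deterministic responses. A code that switches continuously between two smooth regimes typically has the form $\psi+|\varphi|$. The maximum of two smooth functions is an example.

**THEOREM 4.** (i) *Let $X=\psi+|\varphi|$ near $[0,1]^d$, where $\psi$ and $\varphi$ are infinitely differentiable and $\nabla\varphi\ne0$ on $Z=\{\varphi=0\}$. Suppose that $Z$ meets the boundary of the cube in a set of zero surface measure. Suppose also that $Z$ contains an interior point of the cube at which no partial derivative $\partial_i\varphi$ vanishes. Then $X$ has order $3/2$. Consequently $\|\hat X-X\|\to0$ if and only if $(d-1)(2\nu+1)\le3$.*

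(ii) *Let $d=2$, $X(t)=\max(t_1,t_2)$ and $\nu=3/2$ or $5/2$. Then $\hat\theta_{(2)}/n\to\infty$ and $\|\hat X\|\to0$.*

PROOF. (i) A second difference with lag $L\le n$ is $O(Lh)$ everywhere. It is $O((Lh)^2)$ except at the $O(NLh)$ lattice points within distance $2Lh$ of $Z$. Lemma 6(i) therefore gives (2.4) with $H=3/2$.

A filter in $\mathcal D$ annihilates affine functions. So $(Dx)_j=O(h)$ within distance $O(h)$ of $Z$, and $(Dx)_j=O(h^2)$ elsewhere. A boundary layer has $O(n^{d-1})$ points. Only $o(n^{d-1})$ of them are within $O(h)$ of $Z$, because $Z$ meets the boundary in a compact null set. This proves (2.5).

For (2.6), let $t^0$ be the given interior point and $a=\nabla\varphi(t^0)$. Reversing a coordinate changes $\Delta_L$ only by a shift and a sign. We may thus assume that $0<a_1\le a_i$ for all $i$. Index each stencil by its upper corner $t$. The mixed difference is then $\sum_lc_lX(t-Lhl)$, where $l\in\{0,\dots,r\}^d$, $c_0=1$ and $\sum_l|c_l|=2^{rd}$.

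Let $U$ be a cube about $t^0$ on which $|\nabla\varphi-a|\le\eta$. Since $|\varphi|=2\varphi_+-\varphi$, for stencils in $U$ the difference equals

$$2Lh\{p(\varphi(t)/(Lh))+O(\eta)\}+O((Lh)^2),\qquad p(v)=\sum_lc_l(v-a\cdot l)_+.$$

For $l\ne0$ we have $a\cdot l\ge a_1$. Hence, for $0\le v\le a_1$,

$$p(v)=v,\qquad p(v+a_1)\ge a_1-2^{rd}v.$$

One of these two values is at least $a_1/(1+2^{rd})$.

Consider a progression of lattice points with step $Lh$ in the first coordinate that crosses $Z$ well inside $U$. At its first two points with $\varphi>0$, the values of $\varphi/(Lh)$ are within $O(\eta)$ of $v$ and $v+a_1$, for some $v\in[0,a_1]$. The function $p$ is Lipschitz. If $\eta$ is small enough, independently of $L$, the difference is therefore at least $cLh$ in modulus at one of these points, for large $n$.

At least $cn^{d-1}$ lattice lines cross $Z$ in this way, and each splits into $L$ progressions. Thus $E_n(\Delta_L)\ge c(Lh)^3$, which is (2.6). The last assertion follows from Theorem 2(ii).

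(ii) Part (i) applies with $\varphi=(t_1-t_2)/2$, and $k=1$. For $D\in\mathcal D$ and stencils in the square, $(Dx)_j=hy_{j_1-j_2}$, where

$$y_p=\tfrac12\sum_lD_l\,|p+l_1-l_2|.$$

This sequence has finite support. The second difference of $|p|/2$ is the unit mass at zero, so $|\hat y(u)|=|\hat D(u,-u)|/|e^{\mathrm iu}-1|^2$. Also $h^{-3}E_n(D)\to\sum_py_p^2$. This identifies $M$ and gives

$$G(\varepsilon,0)=G(0,\varepsilon)=\langle w_\varepsilon\xi\rangle,\qquad\xi(u)=w_0(u)/|e^{\mathrm iu}-1|^4.$$

Summing the series for $f_0$ shows that $\xi$ is proportional to

$$\frac1{2+\cos u}\quad(m=2),\qquad\frac{\sin^2(u/2)}{33+26\cos u+\cos2u}\quad(m=3).$$

Both functions increase on $[0,\pi]$.

For $0<\varepsilon<\infty$, $w_\varepsilon$ also increases on $[0,\pi]$. Indeed, $(\varepsilon^2+\omega^2)^{-m}$ is a mixture of centered Gaussian functions, and a periodized Gaussian decreases on $[0,\pi]$ by Jacobi's product formula. Moreover $w_\varepsilon$ is not constant, because $K(\varepsilon)>0$, and $\langle\log w_\varepsilon\rangle=0$. Chebyshev's integral inequality and Jensen's inequality now give

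$$G(\varepsilon,0)\ge\langle w_\varepsilon\rangle\langle\xi\rangle>\langle\xi\rangle=G(\infty,0).$$

By Lemma 5, the only minimizers are $(\infty,0)$ and $(0,\infty)$. The result follows from (4.10), (3.3) and $\Lambda_\infty=0$. □

## 6. Prediction intervals under the exponential model

One might hope that a collapsed range would at least produce wide prediction intervals. We show that this can fail in Ying's model. Let $\nu=1/2$ and put $a_i=1-e^{-\varepsilon_i}$. For one coordinate, the Markov property gives the familiar formulas [compare Ying (1993), Lemma 1]

$$\begin{aligned}y^TT(\varepsilon)^{-1}y&=(1-a)\sum_{j=2}^n(y_j-y_{j-1})^2+a^2\sum_{j=1}^ny_j^2+a(1-a)(y_1^2+y_n^2),\\ \det T(\varepsilon)&=\{a(2-a)\}^{-1}.\end{aligned}\tag{6.1}$$

Under (2.6), $Q_n\ge cE_n(\Delta_1)>0$ for large $n$, so an exact maximizer of the likelihood exists in $(0,\infty]^d$. The variance estimate is $\hat\sigma^2=Q_n(\hat\varepsilon)/\prod_ia_i(2-a_i)$, with the $a_i$ evaluated at $\hat\varepsilon$. The usual interval is $\hat X(t)\pm z\hat s(t)$, where $z$ is fixed and the kriging standard deviation satisfies $\hat s(t)\le\hat\sigma$.

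**THEOREM 5.** *Let $\nu=1/2$ and let $\hat\theta$ be an exact maximizer of the likelihood. Suppose that $X$ has order $H$ with $1\le H<d-1$, and has bounded weak derivatives up to order $\lfloor H\rfloor$. Then $\hat\sigma^2\to0$, and the Lebesgue measure of*

$$\{t\in[0,1]^d:\ X(t)\ne0,\ |\hat X(t)-X(t)|\le z\hat s(t)\}$$

*tends to zero. In particular, this holds for every response in Theorem* 4(i) *when $d\ge3$.*

PROOF. It suffices to argue along a subsequence as in (4.10), with $\hat\varepsilon\to\varepsilon^*$. Put $S=S(\varepsilon^*)$, so that $|S|=k=\lfloor H\rfloor+1$ and $2\le k<d$. Write

$$Q=Q_n(\hat\varepsilon),\qquad p_n=\prod_{i\in S}(a_i+h)^2.$$

By (4.10), $h^{-2H}Q\to G(\varepsilon^*)\in(0,\infty)$.

We first show that $p_n/Q\to0$. Take $L$ as in (4.9). Since $(a_i+h)\min(1,L|u_i|)\le\hat\varepsilon_i+|u_i|$, there is a $c_0>0$ with

$$c_0p_n|\hat\Delta_L|^2\le W_{\hat\varepsilon}/2.$$

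Let $D_q$ be the filters obtained from (4.3) and (4.7) for $\varepsilon^*$. By (4.8), on the set where $|\hat D_q|^2>W_{\hat\varepsilon}/2$, each $|u_i|$ with $i\in S$ is bounded away from zero. So $W_{\hat\varepsilon}$ is bounded away from zero on that set, while $p_n\to0$. For fixed $q$ and $\eta\in(0,1)$, and for large $n$, we thus have everywhere

$$(1-\eta)|\hat D_q|^2+c_0p_n|\hat\Delta_L|^2\le W_{\hat\varepsilon}.$$

Lemma 2(ii), (4.4) and (4.9) give

$$\limsup_nh^{-2H}p_n\le C\Big\{G(\varepsilon^*)-(1-\eta)\int|\hat D_q|^2dM\Big\},$$

with $C$ independent of $q$ and $\eta$. Letting $q\to\infty$ and $\eta\to0$ proves that $p_n/Q\to0$.

Next fix $i\in S$ and write $a=a_i$. By (6.1),

$$Q=(1-a)V_0+a^2V_1+a(1-a)V_2,$$

where $V_0,V_1,V_2\ge0$ do not depend on $a$. Here $NV_1$ is the sum of the quadratic form $\bigotimes_{l\ne i}T(\hat\varepsilon_l)^{-1}$ over the $n$ slices of the data perpendicular to coordinate $i$, and $NV_2$ is its sum over the two end slices.

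To bound this form on a slice, use $T(\hat\varepsilon_l)^{-1}\le4I$ for $l\notin S$ and (6.1) for $l\in S\setminus\{i\}$. Only differences of order $p\le k-1$ occur, and these are $O(h^p)$. Each $l\in S\setminus\{i\}$ therefore contributes a factor at most $Cn(h^2+a_l^2+2a_lh)$. Hence

$$V_1\le\frac{Cp_n}{(a+h)^2},\qquad V_2\le\frac{Chp_n}{(a+h)^2}.\tag{6.2}$$

For large $n$ we have $0<a\le1/2$, and the likelihood equation for $a$ gives

$$-V_0+2aV_1+(1-2a)V_2=\frac{hQ(2-2a)}{a(2-a)}\ge\frac{hQ}{2a}.$$

Since $V_0\ge Q-aV_1-V_2$, it follows that

$$3aV_1+2V_2\ge Q(a+h)/(2a).$$

Combining this with (6.2) yields $(a_i+h)^2/a_i\le Cp_n/Q$. Multiplying over $i\in S$, we obtain

$$\hat\sigma^2\le\frac{CQ}{\prod_{i\in S}a_i}\le C\Big(\frac{p_n}Q\Big)^{k-1}\to0.$$

Finally, by (3.3), $|\hat X-X|$ differs from $|X(t)|\{1-\prod_i\Lambda_{\hat\varepsilon_i}(nt_i)\}$ by a term that tends to zero in measure. The distribution of the factor in braces under Lebesgue measure converges to that of $1-\prod_i\Lambda_{\varepsilon_i^*}(s_i)$. This limit is positive almost everywhere because $\varepsilon^*\ne0$. Since $\hat s\le\hat\sigma\to0$, the assertion about the intervals follows.

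The responses in Theorem 4(i) are Lipschitz and have order $3/2$, so they satisfy the hypotheses when $d\ge3$. □
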